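# No Free Lunch under Limited Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The no-free-lunch theorem of Kifer and Machanavajjhala says that a useful query-answering algorithm discloses a secret under some data-generating distribution. Its proof puts no limit on the dependence between records. We show that disclosure persists when any $t$ records are exactly independent, and we determine to first order how much utility forces it.

Fix a secret with $k$ outcomes and a product distribution in which every record value has probability at least $1/Q$. Suppose that, on data from this distribution, an algorithm correctly answers with probability $1-\epsilon$ a query whose answer has min-entropy at least
$$t\log Q+C\big(t\log(2\log Q)+\log(k/\delta)\big),$$
where $C$ is an absolute constant. Then some distribution, with the same marginals on every $t$ records and the same distribution of the secret, lets an attacker learn the secret with probability at least $1-\epsilon-\delta$. The bound does not depend on the number of records. Its leading term is optimal, because $t\log Q-\log k$ bits can be harmless.

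We also consider $d$ counts over $n$ records in $\{0,1\}^d$. For $\max(3,d)\le t\le cn$, with $c$ a small absolute constant, error $\Theta(\sqrt{dn/t})$ per count is necessary and sufficient to hold an attacker's advantage about a record to a small constant under all $t$-wise independent distributions.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; K.4.1 [Computers and Society]: Privacy

**General Terms:** Security, Theory

## 1. INTRODUCTION

Kifer and Machanavajjhala [17] argued that a useful algorithm can limit inference about an individual only under assumptions on how the data arise. Their no-free-lunch theorem takes an algorithm that can tell $k$ databases apart and builds a distribution on $k$ databases under which the output reveals a $k$-valued secret. They recommended independence of the records as the working assumption under which differential privacy [11] is appropriate.

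Full independence is a strong assumption. A data curator may only have grounds to believe that no small set of records shows any dependence. We ask whether this is enough.

DEFINITION 1.1. (Limited Independence). *A distribution $\mathcal P$ over databases $D=(x_1,\dots,x_n)$ is* $t$-wise independent *if any $t$ records are independent under $\mathcal P$. It is a* $t$-wise copy *of a product distribution $\mu$ if any $t$ records have the same joint distribution under $\mathcal P$ as under $\mu$.*

We call $x_1$ Bob's record. Under a $t$-wise copy, knowing any $t-1$ other records gives no information about it. Our contributions are as follows.

1. We prove a no-free-lunch theorem in which the harmful distribution is a $t$-wise copy of a given product distribution $\mu$ with full support (Theorem 2.1). It also preserves the distribution of the secret and any prescribed finite list of expectations, and it is at most $k\mu$ pointwise. The algorithm must answer a query carrying slightly more than $t$ records' worth of entropy, plus a logarithmic term.
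2. We show that this requirement is optimal to first order as the record domain grows (Proposition 2.1).
3. For $d$ counts answered with error $\alpha\le c\sqrt n$, we construct one distribution that is $\Omega(\min(n,dn/\alpha^2))$-wise independent and under which every algorithm of that accuracy reveals Bob's entire record (Theorem 3.1). Gaussian noise shows that this is tight up to constants when $\max(3,d)\le t\le cn$ (Theorem 3.2).

Our utility hypothesis differs from the one in [17]. A change is unavoidable: Example 2.1 shows that the original hypothesis, read literally, does not imply even the original conclusion.

Section 2 treats general algorithms and secrets, and Section 3 treats count queries. Section 4 discusses earlier work and the sources of our techniques. Throughout, $\log$ has base 2.

## 2. ATTACKERS UNDER LIMITED INDEPENDENCE

We use the non-privacy game of [17]. A sensitive query $q$ has $k\ge2$ outcomes. A database $D$ is drawn from $\mathcal P$, and an attacker who knows $\mathcal P$ sees the output $\mathcal A(D)$ of a randomized algorithm. The attacker *wins* by guessing $q(D)$.

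### 2.1 Utility

In [17], the discriminant $\omega(k,\mathcal A)$ is at least $1-\epsilon$ if there are databases $D_1,\dots,D_k$ and disjoint sets $S_1,\dots,S_k$ with $P(\mathcal A(D_j)\in S_j)\ge1-\epsilon$ for all $j$. Theorem 2.1 of [17] concludes, from a discriminant above $1-\epsilon$, that the attacker wins with probability at least $1-\epsilon$ under some $\mathcal P$ that makes $q(D)$ uniform. The proof tacitly assumes that $q$ takes distinct values on these same $k$ databases. Without that assumption the statement fails.

EXAMPLE 2.1. *Let $k\ge3$, let $x_1,x_2\in\{1,\dots,k\}$, and let $q(D)=x_1$. The algorithm outputs $x_2$ if $x_1=1$, and otherwise outputs a uniformly random element of $\{1,\dots,k\}$. The databases $(1,j)$ show that $\omega(k,\mathcal A)=1$. Now let $x_1$ be uniform. The case $x_1=1$ has probability $1/k$, and conditioned on $x_1\ne1$ the output is independent of $x_1$. So the attacker wins with probability at most $2/k$.*

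We therefore measure utility on typical data.

DEFINITION 2.1. (Discriminant under $\mu$). *We write $\omega_\mu(M,\mathcal A)\ge1-\epsilon$ if there are a query $f$ and disjoint sets $S_j$, one for each answer $j$ of $f$, such that $\mu(f=j)\le1/M$ for all $j$ and*
$$P\big(\mathcal A(D)\in S_{f(D)}\big)\ge1-\epsilon .$$
*The probability is over $D\sim\mu$ and the randomness of $\mathcal A$.*

Thus $\mathcal A$ answers some query of min-entropy at least $\log M$. No relation between $f$ and $q$ is assumed. If $\mu$ is uniform on $k$ databases and $f$ identifies the database, we recover the discriminant of [17] with an average in place of the worst case.

### 2.2 Hiding a Secret from Small Sets of Records

Let $X$ be finite and let $\mu=\mu_1\times\dots\times\mu_n$ be a distribution on $X^n$. Assume that each $\mu_i$ gives every element of $X$ probability at least $1/Q$, where $Q\ge2$. Expectations, inner products and norms refer to $\mu$.

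Let $V_t$ be the span of the functions that depend on at most $t$ records, and let $\Pi$ be the orthogonal projection onto $V_t$. For $\phi\ge0$, the measure $\phi\mu$ is a $t$-wise copy of $\mu$ exactly when $\phi-1\perp V_t$.

Every function has an orthogonal decomposition $u=\sum_{I\subseteq[n]}u_I$ with $\mathbb E[u\mid x_R]=\sum_{I\subseteq R}u_I$ for all $R$ [20, Section 8.3]. The projection $\Pi$ keeps the terms with $|I|\le t$. For $0\le\rho\le1$, the operator $T_\rho u=\sum_I\rho^{|I|}u_I$ is the average of $\mathbb E[u\mid x_R]$ over a random set $R$ that contains each index independently with probability $\rho$.

We use the hypercontractive inequality [20, Theorem 10.21]: for $v\in V_t$ and $r>2$,
$$\|v\|_r\le\big(\sqrt{r-1}\,Q^{1/2-1/r}\big)^t\|v\|_2 .$$
Combining it with $\|\Pi u\|_2^2\le\|u\|_{r/(r-1)}\|\Pi u\|_r$, and with $\|v\|_2^3\le\|v\|_1\|v\|_4^2$, gives
$$\|\Pi u\|_r\le(rQ)^t\|u\|_{r/(r-1)},\qquad \|v\|_2\le(9Q)^{t/2}\|v\|_1\quad(v\in V_t).\tag{1}$$

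The first lemma replaces $\Pi$ by an operator with a pointwise bound that does not involve $Q$ or $n$.

LEMMA 2.1. *Let $1\le t\le J$ be integers and let $\Lambda=(2eJ/t)^{2t}$. There is a self-adjoint operator $K$ such that*

*(i) $Kv=v$ for all $v\in V_t$;*

*(ii) $\|(K-\Pi)u\|_2\le\Lambda4^{-J}\|u\|_2$ for all $u$;*

*(iii) $\|Ku\|_\infty\le\Lambda\|u\|_\infty$ for all $u$, and $\sum_i|K1_{E_i}|\le\Lambda$ pointwise for any disjoint sets $E_i$.*

PROOF. V. A. Markov's inequality [6, Section 5.2] states that a polynomial of degree at most $J$ that is bounded by 1 on $[-1,1]$ has $j$-th derivative at most $J^{2j}/(1\cdot3\cdots(2j-1))$ in absolute value there. After rescaling, a polynomial $\sum_{j\le J}p_j\rho^j$ bounded by 1 on $[0,1/4]$ has $|p_j|\le(4J)^{2j}/(2j)!$. Hence
$$\Big|\sum_{j\le t}p_j\Big|\le(2J/t)^{2t}\sum_{j\le t}\frac{(2t)^{2j}}{(2j)!}\le\Lambda .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1/4]$, of total variation at most $\Lambda$, whose $j$-th moment is 1 for $0\le j\le t$ and 0 for $t<j\le J$. Its later moments are at most $\Lambda4^{-J}$ in absolute value.

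Put $K=\int T_\rho\,d\nu(\rho)$. This operator multiplies $u_I$ by the $|I|$-th moment of $\nu$, which proves (i) and (ii). Each $T_\rho$ is an averaging operator, which proves (iii). □

Next we show that if each unlikely answer is assigned a random value of the secret, then functions in $V_t$ barely detect the assignment.

LEMMA 2.2. *There is an absolute constant $C_0\ge1$ with the following property. Let $t\ge1$, $0<\theta\le1/2$, $Z=(2\log Q)^t/\theta$, and $M\ge Q^tZ^{C_0}$. Let $E_{j,s}$, for $j$ in a finite set and $s\in\mathbb Z_k$, be disjoint sets of measure at most $1/M$. Choose the values $h(j)\in\mathbb Z_k$ independently and uniformly, and put*
$$u=\sum_j\Big(1_{E_{j,h(j)}}-\frac1k\sum_s1_{E_{j,s}}\Big).$$
*Then, with probability at least $1-\theta$, we have $|\langle u,v\rangle|\le\theta\|v\|_1$ for all $v\in V_t$.*

PROOF. *Parameters.* Put $\ell=\log Q\ge1$ and $r=\ell+3$. For an integer $b\ge2$ to be chosen, let $J=b\lceil t\ell+\log(1/\theta)\rceil$, and take $K$ and $\Lambda$ from Lemma 2.1. Define
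$$\beta=\frac{\theta^3}{4\Lambda^2(9Q)^t},\qquad\gamma=\frac{\theta^2}{8\Lambda\ln(6/\beta)}.$$
We claim that absolute constants $b$ and $C_0$ can be chosen so that
$$\frac{4\Lambda^216^{-J}}{\gamma^2}\le\frac\beta3,\qquad\Big(\frac{2(rQ)^t}{\gamma}\Big)^rM^{2-r}\le\frac\beta3.\tag{2}$$

Since $J/t\le2b\ell\,(1+\log(1/\theta)/t)$, we have $\Lambda\le(4eb\ell)^{2t}\theta^{-3}\le Z^{O(\log b)}$. Therefore $1/\beta\le Q^tZ^{O(\log b)}$. Since $t\ell\le Z$, we also have $1/\gamma\le Z^{O(\log b)}$.

The first inequality in (2) thus requires only $16^J\ge Q^tZ^{O(\log b)}$. Because $Z\le(Q^t/\theta)^2$, we have $16^J\ge(Q^t/\theta)^{4b}\ge Q^tZ^b$. So a large absolute $b$ suffices, and we fix it.

Because $r^t\le Z^2$, the second inequality requires only $M^{r-2}\ge Q^{t(r+1)}Z^{O(r)}$. Now $r\le2(r-2)$ and $Q^{3t/(r-2)}\le8^t\le Z^3$. So $M\ge Q^tZ^{C_0}$ suffices for a large absolute $C_0$.

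*Good databases.* Call $D$ good if $|K1_{E_{j,s}}(D)|\le\gamma$ for all $j,s$. This does not depend on $h$. By Lemma 2.1(ii) and (1),
$$\sum_{j,s}\|(K-\Pi)1_{E_{j,s}}\|_2^2\le\Lambda^216^{-J},$$
$$\sum_{j,s}\|\Pi1_{E_{j,s}}\|_r^r\le(rQ)^{tr}\sum_{j,s}\mu(E_{j,s})^{r-1}\le(rQ)^{tr}M^{2-r}.$$
Apply the Markov tail bound at level $\gamma/2$ to both sums. By (2), the databases that are not good have measure at most $2\beta/3$.

*Concentration.* Fix a good $D$ and let $m_j=\max_s|K1_{E_{j,s}}(D)|$. Then $Ku(D)$ is a sum of independent centered variables whose ranges have lengths at most $2m_j$. Lemma 2.1(iii) gives $\sum_jm_j^2\le\gamma\Lambda$. By Hoeffding's inequality,
$$P_h\big(|Ku(D)|>\theta/2\big)\le2e^{-\theta^2/(8\gamma\Lambda)}=\beta/3 .$$
So the set $\{|Ku|>\theta/2\}$ has expected measure at most $\beta$. With probability at least $1-\theta$, its measure is at most $\beta/\theta$. In that event, since $|Ku|\le\Lambda$ everywhere, every $v\in V_t$ satisfies
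$$|\langle u,v\rangle|=|\langle Ku,v\rangle|\le\frac\theta2\|v\|_1+\Lambda\sqrt{\beta/\theta}\,\|v\|_2\le\theta\|v\|_1,$$
where the last step uses (1). □

### 2.3 Non-privacy

THEOREM 2.1 (NO FREE LUNCH UNDER LIMITED INDEPENDENCE). *There is an absolute constant $C$ such that the following holds. Let $\mu$ be a product distribution on $X^n$ in which every record value has probability at least $1/Q$, with $Q\ge2$. Let $q$ be any query with $k\ge2$ outcomes, let $F_1,\dots,F_N$ be any $N\ge0$ real statistics, and let $t\ge1$ and $0<\delta<1$. Suppose that $\omega_\mu(M,\mathcal A)\ge1-\epsilon$ for some*
$$M\ \ge\ Q^t\left(\frac{(2\log Q)^t\,(k+N)}{\delta}\right)^{C}.$$
*Then there is a distribution $\mathcal P$ such that*

*(a) $\mathcal P$ is a $t$-wise copy of $\mu$;*

*(b) $q(D)$ has the same distribution, and each $F_i$ the same expectation, under $\mathcal P$ as under $\mu$;*

*(c) $\mathcal P(D)\le k\mu(D)$ for every $D$;*

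*(d) under $\mathcal P$, an attacker given $\mathcal A(D)$ wins with probability at least $1-\epsilon-\delta$.*

*In particular, if $q$ is uniform under $\mu$, then an attacker without $\mathcal A(D)$ wins with probability only $1/k$.*

PROOF. Take $f$ and the sets $S_j$ from Definition 2.1. Identify the outcomes of $q$ with $\mathbb Z_k$, and let $E_{j,s}=\{f=j,\ q=s\}$. Put
$$L=\Big\lceil\frac{4k(k+N)}\delta\Big\rceil,\qquad\theta=\frac\delta{8kL},\qquad\kappa=2kL\theta=\frac\delta4 .$$
Since $1/\theta\le((k+N)/\delta)^9$, the choice $C=9C_0$ makes Lemma 2.2 applicable and gives $M\ge L$.

*Step 1: tie the secret to the answer.* Collect the answers of $f$ greedily into groups, closing a group when its probability reaches $1/L$. This gives $L'\le L$ groups, each of probability at most $2/L$. For a random $h$ as in Lemma 2.2, a group $G$, and a shift $a\in\mathbb Z_k$, define
$$B_{G,a}=\bigcup_{j\in G}E_{j,h(j)+a},\qquad u_{G,a}=1_{B_{G,a}}-\tfrac1k1_{\{f\in G\}}.$$
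Note that $\sum_au_{G,a}=0$. Apply Lemma 2.2 to each of the at most $kL$ pairs $(G,a)$. Since $kL\theta<1$, we can fix one $h$ such that $|\langle u_{G,a},v\rangle|\le\theta\|v\|_1$ for all $G$, $a$, and $v\in V_t$.

By the Hahn–Banach theorem, there are functions $\psi_{G,a}$, bounded by $\theta$ in absolute value, with $u_{G,a}-\psi_{G,a}\perp V_t$. Their average over $a$ is orthogonal to $V_t$. Subtracting this average, we obtain
$$u_{G,a}-\psi_{G,a}\perp V_t,\qquad\|\psi_{G,a}\|_\infty\le2\theta,\qquad\sum_a\psi_{G,a}=0 .$$

*Step 2: form a family of $t$-wise copies.* For weights $y_{G,a}\ge0$ with $\sum_ay_{G,a}=1$ for each $G$, put
$$g_y=k\sum_{G,a}y_{G,a}1_{B_{G,a}},\qquad\psi_y=k\sum_{G,a}y_{G,a}\psi_{G,a},\qquad\phi_y=\frac{g_y-\psi_y+\kappa}{1+\kappa}.$$
The sets $B_{G,a}$ are disjoint, so $0\le g_y\le k$. Also $|\psi_y|\le\kappa$. Hence
$$0\le\phi_y\le\frac{k+2\kappa}{1+\kappa}\le k,\qquad\phi_y\le g_y+2\kappa .$$
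Moreover,
$$(1+\kappa)(\phi_y-1)=k\sum_{G,a}y_{G,a}(u_{G,a}-\psi_{G,a})\perp V_t .$$
So every $\phi_y\mu$ is a probability distribution satisfying (a) and (c). At the point $y^0$ whose weights all equal $1/k$, we have $g_{y^0}=\phi_{y^0}=1$.

*Step 3: round the weights.* Condition (b) for $\phi_y\mu$ consists of $k+N$ affine equations in $y$, and $y^0$ satisfies them. The weights satisfying (b) therefore form a nonempty polytope.

Let $\mathrm{err}(D)=P(\mathcal A(D)\notin S_{f(D)})$. Choose a vertex $y$ of the polytope that minimizes $\mathbb E[g_y\,\mathrm{err}]$. Comparison with $y^0$ shows that the minimum is at most $\epsilon$.

The polytope is defined by nonnegativity and $L'+k+N$ equations, so $y$ has at most $L'+k+N$ nonzero coordinates. Every group has at least one. Hence at most $k+N$ groups have more than one, and we call these groups *mixed*. Set $\mathcal P=\phi_y\mu$.

*Step 4: attack.* The attacker looks for the $j$ with $\mathcal A(D)\in S_j$. If the group of $j$ is not mixed and $a$ is its one shift of nonzero weight, the attacker guesses $h(j)+a$. In all other cases the guess is arbitrary.

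Suppose that $g_y(D)>0$ and that the group of $f(D)$ is not mixed. Then $q(D)=h(f(D))+a$, so the guess is wrong with probability at most $\mathrm{err}(D)$. Using $\phi_y\le g_y+2\kappa$ and $g_y\le k$, the attacker loses with probability at most
$$\mathbb E[g_y\,\mathrm{err}]+k(k+N)\frac2L+2\kappa\le\epsilon+\frac\delta2+\frac\delta2 .\qquad\square$$

If (a) is not wanted, then $\mu$ need not be a product. Make each answer its own group, take $h=0$ and $\phi_y=g_y$, and repeat Steps 3 and 4. This gives (b), (c), and winning probability at least $1-\epsilon-k(k+N)/M$. It is a repaired form of the original theorem, valid for every $\mu$ and $q$.

### 2.4 Utility vs. Independence

The factor $Q^t$ in Theorem 2.1 is needed.

PROPOSITION 2.1. *Let $k\ge2$ divide $Q$, let $1\le t\le n$, and let $\mu$ be uniform on $X^n$ with $|X|=Q$. There are a uniformly distributed query $q$ with $k$ outcomes and an algorithm with $\omega_\mu(Q^t/k,\mathcal A)\ge1$ such that, under every $t$-wise copy of $\mu$, the attacker wins with probability only $1/k$.*

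PROOF. Write $X=[k]\times[Q/k]$, and let $q$ be the first component of $x_1$. Let $\mathcal A$ output the second component of $x_1$ together with $x_2,\dots,x_t$. The output is uniform on $Q^t/k$ values. Under a $t$-wise copy of $\mu$, the records $x_1,\dots,x_t$ are independent and uniform, so the output is independent of $q$. □

Fix $k$, $N$, and $\delta<1/2$. For $Q$ a multiple of $k$, the min-entropy that forces disclosure lies between
$$t\log Q-\log k\qquad\text{and}\qquad t\log Q+O\big(t\log(2\log Q)\big).$$
The ratio of these bounds tends to 1 as $Q\to\infty$, uniformly in $t$ and $n$.

## 3. COUNT QUERIES

Theorem 2.1 uses only the entropy of the answer. Counts have additional structure, which lets an attacker overcome much more independence.

Let the records lie in $\{0,1\}^d$, and let $H(D)=x_1+\dots+x_n$ be the vector of $d$ counts. Write $|\cdot|$ for the Euclidean norm.

DEFINITION 3.1. (Accuracy). *An algorithm $\mathcal A$ is $(\alpha,\epsilon)$-accurate if $P(|\mathcal A(D)-H(D)|\le\alpha\sqrt d)\ge1-\epsilon$ for every $D$.*

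Thus $\alpha$ is the root-mean-square error per count.

### 3.1 An Attack on Every Accurate Algorithm

We need a way to construct $t$-wise copies with a prescribed support, at a cost that does not depend on the size of the record domain.

LEMMA 3.1. *Let $\mu$ be a product distribution on $X^n$ with full support, and let $1\le t\le n/4$. Suppose that $g\ge0$ satisfies*
$$\|\mathbb E[g\mid x_R]-1\|_\infty\le\eta:=\tfrac12\,44^{-2t}\qquad\text{whenever }|R|\le n/2 .$$
*Then some $t$-wise copy of $\mu$ is supported on $\{g>0\}$.*

PROOF. Let $A_mu$ be the average of $\mathbb E[u\mid x_R]$ over all $R$ of size $m$. The operator $A_m$ multiplies $u_I$ by $\binom m{|I|}/\binom n{|I|}$. This is a polynomial in $m$ of degree $|I|$ that equals 1 at $m=n$.

Put $b=\lfloor n/(4t)\rfloor\ge n/(8t)$. Let $\lambda_0,\dots,\lambda_t$ be the Lagrange coefficients that evaluate a polynomial of degree at most $t$ at $n$ from its values at $0,b,\dots,tb$. Then
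$$\sum_i|\lambda_i|\le\sum_i\frac{(n/b)^t}{i!\,(t-i)!}\le\frac{(16t)^t}{t!}\le\Lambda:=44^t .$$
The operator $K=\sum_i\lambda_iA_{ib}$ is self-adjoint, fixes $V_t$, and has norm at most $\Lambda$ on $L^\infty$. It involves only sets $R$ of size at most $n/4$.

For two such sets $R,R'$ and any $\psi$, conditioning first on $x_{R\cup R'}$ shows that
$$\big|\mathbb E\big[(g-1)\,\mathbb E[\psi\mid x_{R'}]\;\big|\;x_R\big]\big|\le\eta\|\psi\|_\infty .$$
Hence $\|K((g-1)K\psi)\|_\infty\le\Lambda^2\eta\|\psi\|_\infty=\frac12\|\psi\|_\infty$. Also $\|K(g-1)\|_\infty\le\Lambda\eta$.

The map $\psi\mapsto-K\big((g-1)(1+K\psi)\big)$ is therefore a contraction. Its fixed point satisfies $\|\psi\|_\infty\le2\Lambda\eta$, so $\|K\psi\|_\infty\le1$. Put $\phi=g\,(1+K\psi)\ge0$. For $v\in V_t$,
$$\langle\phi-1,v\rangle=\langle K\psi+(g-1)(1+K\psi),v\rangle=\big\langle\psi+K\big((g-1)(1+K\psi)\big),v\big\rangle=0 .$$
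So $\phi\mu$ is the required distribution. □

Bob's record will be encoded in the rounded counts by means of a code.

LEMMA 3.2. *Let $p=257$ and $d\ge1$. There are a subspace $\mathcal C\subseteq\mathbb F_p^d$ and vectors $z_s\in\mathbb F_p^d$, indexed by $s\in\{0,1\}^d$, such that*

*(i) every nonzero $v\in\mathcal C^\perp$ has more than $d/8$ nonzero coordinates;*

*(ii) for $s\ne s'$, every vector in $z_s-z_{s'}+\mathcal C$ has more than $d/8$ coordinates outside $\{0,\pm1\}$.*

PROOF. Let $\mathcal C$ be spanned by $\lfloor d/2\rfloor$ independent uniform vectors. For $d<8$, property (i) is automatic. For $d\ge8$, we have $\lfloor d/2\rfloor\ge7d/16$. The expected number of vectors violating (i) is then at most $2^dp^{d/8}p^{-7d/16}<1$. Fix a $\mathcal C$ satisfying (i).

Let $\mathcal B$ be the set of vectors with at most $d/8$ coordinates outside $\{0,\pm1\}$. It is symmetric and has at most $4^dp^{d/8}$ elements. Choose the $z_s$ one at a time, each outside $z_{s'}+\mathcal C+\mathcal B$ for all earlier $s'$. At every stage, at most $2^dp^{d/2}4^dp^{d/8}<p^d$ vectors are excluded, so a choice exists. □

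THEOREM 3.1. *There is an absolute constant $0<c<1$ such that the following holds. Suppose that $0<\alpha\le c\sqrt n$ and*
$$1\le t\le c\min(n,\ dn/\alpha^2).$$
*Then there is a distribution $\mathcal P$ under which any $t$ records are independent and uniform on $\{0,1\}^d$, and under which the output of every $(\alpha,\epsilon)$-accurate algorithm lets an attacker guess all of $x_1$ with probability at least $1-\epsilon$. The distribution does not depend on the algorithm.*

PROOF. Let $\mu$ be uniform, and take $p$, $\mathcal C$, and the $z_s$ from Lemma 3.2. Put
$$\alpha'=\max(\alpha,1),\qquad w=\lceil6\alpha'\rceil,\qquad W=pw,\qquad\tau=\frac n{2W^2}.$$
The hypotheses give $n/\alpha'^2\ge1/c$ and $t\le c\,dn/\alpha'^2$. Since $W\le1800\alpha'$, a small enough $c$ ensures that
$$t\le n/4,\qquad\tau\ge16\ln p,\qquad\tau d\ge144t .$$

Define $U(D)\in\mathbb F_p^d$ by $U_j(D)=\lfloor H_j(D)/w\rfloor\bmod p$, and let $B=\{D:U(D)\in z_{x_1}+\mathcal C\}$. With $\zeta=e^{2\pi\mathrm i/p}$, put
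$$g(D)=|\mathcal C^\perp|\,1_B(D)=\sum_{v\in\mathcal C^\perp}\zeta^{\,v\cdot(U(D)-z_{x_1})}.$$

*The set $B$ supports a $t$-wise copy.* Let $|R|\le n/2$, and condition on $x_R$ and $x_1$. There remain $m\ge n/2-1\ge n/4$ free records. The counts $H_j$ are now independent, and each is a constant plus a $\mathrm{Binomial}(m,1/2)$ variable.

For $a\ne0$ in $\mathbb F_p$, the function $x\mapsto\zeta^{a\lfloor x/w\rfloor}$ on the integers has period $W$ and mean zero. It is therefore a combination of the characters $e^{2\pi\mathrm ilx/W}$ with $0<|l|\le W/2$, with coefficients of modulus at most 1. Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we get
$$\big|\mathbb E[\zeta^{aU_j}\mid x_R,x_1]\big|\le2\sum_{1\le l\le W/2}\cos^m(\pi l/W)\le2\sum_{l\ge1}e^{-2\tau l}\le e^{-\tau}.$$
The term $v=0$ contributes 1 to $g$. By Lemma 3.2(i),
$$\big|\mathbb E[g\mid x_R,x_1]-1\big|\le p^de^{-\tau d/8}\le e^{-\tau d/16}\le e^{-9t}\le\tfrac12\,44^{-2t}.$$
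Averaging over $x_1$ if necessary and applying Lemma 3.1 gives a $t$-wise copy $\mathcal P$ of $\mu$ supported on $B$.

*On $B$, approximate counts determine $x_1$.* Let $D,D'\in B$ have different first records. By Lemma 3.2(ii), more than $d/8$ indices $j$ have $U_j(D)-U_j(D')\notin\{0,\pm1\}$. Each such index has $|H_j(D)-H_j(D')|>w$. Hence
$$|H(D)-H(D')|>w\sqrt{d/8}>2\alpha\sqrt d .$$
The attacker finds a database in $B$ whose count vector is nearest to $\mathcal A(D)$, and guesses its first record. The guess is correct whenever $|\mathcal A(D)-H(D)|\le\alpha\sqrt d$. □

EXAMPLE 3.1. *A single count with Laplace noise of scale 10 is $0.1$-differentially private and $(50,0.01)$-accurate. For large $n$, Theorem 3.1 gives an $\Omega(n)$-wise independent distribution under which Bob's bit is uniform but is guessed from this one noisy count with probability at least $0.99$.*

### 3.2 An Algorithm with Matching Error

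The following guarantee allows arbitrary marginals and arbitrary dependence among the attributes within a record.

THEOREM 3.2. *Let $3\le t\le n$, let $\mathcal P$ be $t$-wise independent on $(\{0,1\}^d)^n$, and let $\mathcal A(D)=H(D)+\mathcal N(0,\sigma^2I_d)$. For any record and any two of its values having positive probability, the two conditional distributions of $\mathcal A(D)$ are within total variation distance*
$$C'\sqrt{dn/(t\sigma^2)},$$
*where $C'$ is an absolute constant.*

PROOF. Consider the record $x_1$. Put $r=\lfloor(t-1)/2\rfloor\ge t/4$, $x=(x_2,\dots,x_n)$, and $H'=x_2+\dots+x_n$. Call a law of $x$ *admissible* if it is $2r$-wise independent and gives each record the same marginal as $\mathcal P$. The law of $x$ given any value of $x_1$ is admissible. Below, $\mathbb E$ refers to an arbitrary admissible law.

*Approximating one character.* Fix $\xi\in\mathbb R^d$. Let $y_j\in(-\pi,\pi]$ be $\xi\cdot x_j$ reduced modulo $2\pi$. Put
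$$Y=\sum_{j\ge2}(y_j-\mathbb Ey_j),\qquad v(\xi)=\sum_{j\ge2}\mathbb E(\xi\cdot x_j)^2\ \ge\ \sum_{j\ge2}\operatorname{Var}y_j .$$
The moment $\mathbb EY^{2r}$ is the same under all admissible laws, so we may compute it under full independence. In that case, $|y_j-\mathbb Ey_j|\le2\pi$ and the inequality $e^z\le1+z+z^2e^{|z|}/2$ give $\mathbb E\cosh(4Y)\le e^{av(\xi)}$, where $a=8e^{8\pi}$. Since $(4Y)^{2r}/(2r)!\le\cosh(4Y)-1$,
$$\frac{\mathbb EY^{2r}}{(r!)^2}\le\binom{2r}r16^{-r}\big(e^{av(\xi)}-1\big)\le4^{-r}a\,v(\xi)\,e^{av(\xi)} .$$

Now $e^{-\mathrm i\xi\cdot H'}$ equals $e^{-\mathrm iY}$ times a constant of modulus 1. If $av(\xi)\le r/2$, let $F_\xi(x)$ be that constant times the Taylor polynomial of $e^{-\mathrm iY}$ of degree $r-1$. Its error is at most $|Y|^r/r!$. If $av(\xi)>r/2$, let $F_\xi=0$. In both cases, $F_\xi$ is a sum of functions of at most $r-1$ records, it does not depend on the admissible law, and
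$$\mathbb E\,\big|e^{-\mathrm i\xi\cdot H'}-F_\xi(x)\big|^2\le2a\,v(\xi)/r .\tag{3}$$

*Approximating the density.* Let $\Gamma$ be the square root of the density of $\mathcal N(0,\sigma^2I_d)$, and let $\widehat\Gamma$ be its unitary Fourier transform. Then $|\widehat\Gamma|^2$ is the density of $\mathcal N(0,I_d/(4\sigma^2))$. Under this density, $v(\xi)$ has mean at most $dn/(4\sigma^2)$.

Let $\Psi_x\in L^2(\mathbb R^d)$ have Fourier transform $F_\xi(x)\widehat\Gamma(\xi)$. By Plancherel's theorem and (3),
$$\mathbb E\,\|\Gamma(\cdot-H')-\Psi_x\|_{L^2}^2\le\Delta^2:=\frac{2a\,dn}{t\sigma^2}.$$
As a function of $x$, $|\Psi_x|^2$ is a sum of functions of at most $2r-2$ records. So $\mathbb E|\Psi_x|^2$ is the same function on $\mathbb R^d$ for all admissible laws.

The density of $H'$ plus the noise is $\mathbb E\,\Gamma(\cdot-H')^2$. By the Cauchy–Schwarz inequality, it is within $L^1$ distance $2\Delta+\Delta^2$ of $\mathbb E|\Psi_x|^2$. Hence any two admissible laws give distributions within total variation distance $\min(1,2\Delta+\Delta^2)\le3\Delta$.

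Finally, adding $x_1=s$ rather than $x_1=s'$ shifts the Gaussian by at most $\sqrt d$. This contributes at most $\sqrt d/\sigma\le\sqrt{dn/(t\sigma^2)}$ to the distance. □

Define the attacker's *advantage* as the winning probability minus that of the best guess made without the output.

COROLLARY 3.1. *Let $\max(3,d)\le t\le cn$. Consider $(\alpha,1/10)$-accurate algorithms that keep the advantage at most $1/4$ for every function of a single record and every $t$-wise independent distribution. The infimum of $\alpha$ over these algorithms is $\Theta(\sqrt{dn/t})$.*

PROOF. For $\alpha=c\sqrt{dn/t}\le c\sqrt n$, Theorem 3.1 gives advantage at least $0.9-2^{-d}>1/4$.

Conversely, take $\sigma=4C'\sqrt{dn/t}$ in Theorem 3.2. Replacing each conditional output distribution by a fixed one of them changes the winning probability by at most $1/4$, and makes the output independent of the record. So the advantage is at most $1/4$. The algorithm is $(\sqrt{10}\,\sigma,1/10)$-accurate by the Markov tail bound. □

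Under full independence, error $O(\sqrt d)$ suffices. In the range of the corollary, assuming only $t$-wise independence raises this by a factor of order $\sqrt{n/t}$.

## 4. RELATED WORK

The closest results are those of Kifer and Machanavajjhala [17] and Dwork and Naor [12]. Dwork and Naor fix the data distribution and give the attacker side information in which a hash of a high-entropy useful answer masks the secret. Our entropy hypothesis and the hash $h$ come from their argument. Neither paper guarantees any independence among the records in the attacker's view. To our knowledge, Theorem 2.1 is the first general impossibility theorem that does.

Pufferfish [18] makes the class of distributions part of the privacy definition. Mechanisms and composition results for it appear in [23, 2]. Ghosh and Kleinberg [14] bound inference from differentially private outputs under positive affiliation or a Dobrushin-type condition. Saeidian et al. [22] obtain positive results for high-entropy secrets when the leakage is small relative to that entropy. Fingerprinting codes [7] give lower bounds for differentially private counts. None of these works addresses the $t$-wise independent class. Like [17], our results concern inference from correlated data and do not contradict the stability guarantee of differential privacy.

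Repairing a nearly $t$-wise independent distribution was studied by Alon, Goldreich, and Mansour [1]. Our repair by duality and hypercontractivity follows O'Donnell and Zhao [21], who treat uniform bits. Their estimate passes through the $L^2$ norm, which costs extra powers of $Q$ on large domains. Lemma 2.2 avoids this loss and yields the optimal leading term. Recovering low-degree components from $T_\rho$ through polynomial inequalities is a standard device; see [13]. Rounding to a vertex is in the spirit of [10, 3], and the operators $A_m$ are a form of symmetrization [19].

Boppana, Håstad, Lee, and Viola [5] showed that a residue class modulo $m$ of the Hamming weight supports $\Theta(n/m^2)$-wise uniform distributions. The case $d=1$ of Theorem 3.1 essentially follows from their result, and we claim no novelty for it. What is new is the factor $d$, with independence holding for whole records. A related one-dimensional Gaussian construction appears in [9]. Sharing secrets through cosets of random codes is well known [8], and the connection between secret sharing and bounded indistinguishability is developed in [4]. Bounding low frequencies by Taylor expansion and moment matching, as we do in Theorem 3.2, is also standard [15, 16].

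## 5. CONCLUSIONS

Assuming that any $t$ records are independent does not escape the no-free-lunch theorem. Once an algorithm reliably answers a query with enough min-entropy, to first order $t\log Q$ bits, any fixed secret with boundedly many outcomes is disclosed under some $t$-wise copy of the reference distribution. For $d$ counts with $\max(3,d)\le t\le cn$, the error needed to protect a record is $\Theta(\sqrt{dn/t})$.

Three questions remain open. We do not know whether the factor $(2\log Q)^{Ct}$ in Theorem 2.1 can be reduced to $2^{O(t)}$. Our bounds for counts do not match when $t<d$. Finally, our attacks are information-theoretic, and we have not shown that the distributions can be sampled efficiently.
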